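# An Exact Algorithm for Strictly Convex Box-Constrained Quadratic Programs with $O(n^3)+\tilde O(n^2\sqrt\kappa)$ Time Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholesky factorization solves a positive definite linear system exactly in $O(n^3)$ operations, whatever the right-hand side. Can a box-constrained quadratic program (Box-QP) be solved in the same sense? Interior-point and first-order methods are certified only for a prescribed accuracy, and the standard way to make them exact, independently of the linear term, multiplies their cost by $n$. This article removes that factor from the first-order bound. Given spectral bounds $\mu I\preceq H\preceq\kappa\mu I$ on the Hessian, with $\mu>0$, a deterministic algorithm returns the exact minimizer after $\frac43n^3+O(n^2\sqrt\kappa\,\log^2n\,\log(n\kappa))$ real arithmetic operations and comparisons. The bound does not depend on the linear term, the box, or degeneracy, and it is $O(n^3)$ whenever $\kappa=O(n^2/\log^6n)$. A randomized variant needs $n^{\omega}(\kappa\log n)^{O(1)}$ operations, where $\omega$ is a matrix multiplication exponent. For $\kappa=n^{o(1)}$, this matches the best known bound for solving a linear system exactly, up to a factor $n^{o(1)}$.

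## I. Introduction

Real-time optimization, and model predictive control (MPC) in particular, needs a bound on the solver's work that is known before the data arrive. Linear systems set the standard. A direct method stops after a number of operations fixed by the dimension, and in exact arithmetic it returns the solution itself.

Wu and Braatz [1] asked whether quadratic programs admit algorithms with the same data-independent $O(n^3)$ complexity. They reduced soft-constrained MPC, Lasso and support vector machine (SVM) problems to Box-QPs, and gave an interior-point method (IPM) that maintains the inverse Newton matrix by rank-1 updates. It returns an $\epsilon$-accurate point after $O(n\log(n/\epsilon))$ updates, so its full cost is $O(n^3\log(n/\epsilon))$.

No fixed $\epsilon$ identifies the optimal active set. Even for a well-conditioned Hessian, the optimal slacks and multipliers can occupy $n$ widely separated scales. Resolving each scale by a full approximate solve costs a factor $n$.

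This article shows that the scales can share the cost. A scale that contains $k$ variables is resolved by reading $\tilde O(k\sqrt\kappa)$ columns of one matrix, and the numbers $k$ sum to $O(n)$.

### A. Related work

Certificates for the fast gradient method grow with $\sqrt\kappa$ and with the required accuracy [2]. Active-set methods are exact, but they are certified by an offline analysis of a given parametric family [3].

Exact $O(n^3)$ methods are known for special matrices. Examples are complementarity problems with Z-matrices [4] or diagonal dominance properties [5]. Another is the signed Gaussian elimination of Radons [6], which solves $p=C|p|+c$ when, for instance, $\|C\|_\infty<1/2$.

For general matrices, operation counts independent of the linear term come from the variable-fixing technique of Tardos [7]. It was extended to strictly convex QPs in [8], combined with fast approximate linear programming (LP) solvers in [9], and extended to separable convex QPs in [10]. For a Box-QP it uses up to $n$ approximate solves. This gives $\tilde O(n^3\sqrt\kappa)$ operations with a first-order method, $\tilde O(n^4)$ with an IPM such as [1], and $\tilde O(n^{3.38})$ with the fast IPM of [11]. No better bound for exact solution with a general dense Hessian appears to be known.

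Several ingredients below come from earlier work.

- The fixed-point form of the Box-QP is the Peaceman–Rachford splitting [12], with its known contraction factor [13].
- Jiang, Kyng and Zöcklein [14] solve a similar equation inside an LP algorithm. They use cocoercivity and a randomized coordinate mirror descent that visits large coordinates more often. Algorithm 2 builds on that idea. It is deterministic, and its cost scales with the sparsity of the solution.
- Algorithms 2 and 3 also use exponentiated gradient updates [15], error feedback [16], and restarts with sparsification [17].
- The randomized variant uses iterative hard thresholding [18] and subspace embeddings [19].

### B. Contributions

For Box-QPs with known spectral bounds $\mu I\preceq H\preceq\kappa\mu I$, $\mu>0$, this article

1) gives a deterministic iteration that reads one matrix column per step and turns an $\ell_1$ error bound into an $\ell_2$ error bound, at a rate governed by $\sqrt\kappa$ (Theorem 1);

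2) proves that the exact minimizer can be computed with one matrix inversion, at most $n$ rank-1 updates, and $O(n^2\sqrt\kappa\log^2n\log(n\kappa))$ further operations (Theorems 2 and 3);

3) lowers the total with fast matrix multiplication, to $O(n^{2.62}\kappa^{0.2})$ deterministically when $\kappa\le n^2$ (Corollary 2), and to $n^\omega(\kappa\log n)^{O(1)}$ with randomization (Theorem 4).

The question of [1] is thus answered in its exact form for condition numbers up to nearly $n^2$. It is not answered for all convex Box-QPs. Singular Hessians are not covered, and for very large $\kappa$ variable fixing with an IPM remains faster. A polynomial bound in $n$ alone for every $H\succeq0$, with infinite bounds allowed, would decide LP feasibility in polynomially many real operations, which is Smale's ninth problem.

### C. Notation

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. Throughout, $n\ge2$. The norm $\|\cdot\|$ is Euclidean or spectral, $e$ is the all-ones vector, $\odot$ is the Hadamard product, and $\Omega=[I,-I]$. The map $\mathcal H_k$ keeps $k$ entries of largest magnitude and sets the others to zero. It is the identity on vectors of length at most $k$. The symbol $\tilde O$ hides powers of $\log(n\kappa)$.

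The number $\omega\in(2,3]$ is any exponent such that $n\times n$ matrices can be multiplied, and hence inverted [20], in $O(n^\omega)$ operations. One may take $\omega=2.372$ [21].

## II. Problem Formulations

The problem is the Box-QP

$$
\min_{z\in\mathbb R^n}\ \tfrac12z^\top Hz+h^\top z\qquad\text{s.t.}\quad \underline z\le z\le\overline z,\tag{1}
$$

where $H=H^\top$, and numbers $\mu>0$, $\kappa\ge1$ with $\mu I\preceq H\preceq\kappa\mu I$ are given. The vector $h$ and the bounds $\underline z<\overline z$ are arbitrary, and bounds may be infinite. The minimizer is denoted by $z^*$.

### A. Box-QP to a contraction equation

Let $\operatorname{clip}$ be the projection onto the box. Put $\gamma=1/\lceil\sqrt\kappa\rceil$, $\nu=\mu/\gamma$, and

$$
C=2\nu(H+\nu I)^{-1}-I,\qquad c=-2(H+\nu I)^{-1}h,\qquad \varphi(p)=2\operatorname{clip}(p)-p .
$$

**Lemma 1.** *The matrix $C$ satisfies $\|C\|\le1-\gamma$. The equation*

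$$
E(p):=p-C\varphi(p)-c=0\tag{2}
$$

*has a unique solution $p^*$, and $z^*=\operatorname{clip}(p^*)$.*

*Proof.* Each eigenvalue $\lambda$ of $H$ lies in $[\gamma\nu,\nu/\gamma]$. The corresponding eigenvalue of $C$ is $(\nu-\lambda)/(\nu+\lambda)$, and

$$
1-\frac{|\nu-\lambda|}{\nu+\lambda}\ge\frac{\min(\nu,\lambda)}{\max(\nu,\lambda)}\ge\gamma .
$$

Each $\varphi_i$ has slopes $\pm1$, so $p\mapsto C\varphi(p)+c$ is a contraction and has a unique fixed point.

Let $p=z^*-(Hz^*+h)/\nu$. Optimality gives $\operatorname{clip}(p)=z^*$, hence $\nu\varphi(p)=(H+\nu I)z^*+h$. Therefore $p=2z^*-\varphi(p)=C\varphi(p)+c$. ∎

From here on, the algorithms use only two properties of (2):

- $\|C\|\le1-\gamma$, where $1/\gamma$ is an integer;
- $\varphi$ acts coordinatewise, and each $\varphi_i$ is 1-Lipschitz and piecewise affine, with its kinks in a given set $\mathcal B_i$ of one or two *breakpoints*.

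A variable without finite bounds gets one artificial breakpoint.

### B. An error certificate

Define

$$
\beta(p)=\frac{3n}{\gamma}\|E(p)\|_\infty,\qquad \Theta=\frac{18n^2}{\gamma}.
$$

**Lemma 2.** *Consider an equation of the form (2), with the two properties above, in at most $n$ variables. For every $p$,*

$$
2\langle E(p),p-p^*\rangle\ge\gamma\|p-p^*\|^2+\|E(p)\|^2,\qquad \|E(p)\|\le2\|p-p^*\|,\tag{3}
$$

$$
\|p-p^*\|_1\le\beta(p)\le\frac{\Theta}{2n}\|p-p^*\|_1 .\tag{4}
$$

*Proof.* Put $x=p-p^*$. Then $x-E(p)=C(\varphi(p)-\varphi(p^*))$ has norm at most $(1-\gamma)\|x\|$. Squaring gives the first part of (3). The triangle inequality gives $\gamma\|x\|\le\|E(p)\|\le2\|x\|$, and (4) follows by comparing norms. ∎

## III. Preliminary: An $\tilde O(n^3\sqrt\kappa)$ Exact Algorithm

This section sets up variable fixing in a form suited to amortization.

### A. Elimination by a rank-1 update

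The algorithm keeps a set $U$ of undecided indices and a *reduced equation* of the form (2) on $U$, whose solution is $p^*_U$. The symbols $C$, $E$, $\beta$ and $p^*$ refer to the current reduced equation.

It also keeps an *anchor* $a\in\mathbb R^U$ and the residual $r=E(a)$, so that

$$
E(p)=r+(p-a)-C\big(\varphi(p)-\varphi(a)\big).\tag{5}
$$

Changing one coordinate of $p$, or moving one coordinate of $a$, therefore costs one column of $C$ and $O(n)$ operations.

**Lemma 3.** *Suppose that $\varphi_i$ is affine with slope $\sigma$ on an interval containing $a_i$ and $p_i^*$. Let $U'=U\setminus\{i\}$. Then*

$$
C'=C_{U'U'}+\frac{\sigma\,C_{U'i}C_{iU'}}{1-\sigma C_{ii}},\qquad r'=r_{U'}+\frac{\sigma\,r_i\,C_{U'i}}{1-\sigma C_{ii}}\tag{6}
$$

*define, through (5), a reduced equation on $U'$ with $\|C'\|\le1-\gamma$. Moreover,*

$$
p_i^*=a_i+\frac{C_{iU'}\big(\varphi(p^*)-\varphi(a)\big)_{U'}-r_i}{1-\sigma C_{ii}}.\tag{7}
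$$

*Proof.* The denominator is at least $\gamma$. Row $i$ of $E(p^*)=0$ gives (7), and substituting it into the other rows gives (6).

For $w\in\mathbb R^{U'}$, put $t=C_{iU'}w/(1-\sigma C_{ii})$. Then $C$ maps $(w,\sigma t)$ to $(C'w,t)$. Hence

$$
\|C'w\|^2+t^2\le(1-\gamma)^2(\|w\|^2+t^2),
$$

which implies $\|C'w\|\le(1-\gamma)\|w\|$. ∎

---

**Algorithm 1: Exact solution of (2)**

Set $U=\{1,\dots,n\}$, choose $a_i\in\mathcal B_i$ for every $i$, and compute $r=E(a)$.

**while** $U\ne\emptyset$ and $\Lambda:=\beta(a)>0$

1. Set $\varepsilon=\Lambda/\Theta^2$ and find $p$ with $\beta(p)\le\varepsilon/2$.
2. *Touch* each $i\in U$ with $|p_i-a_i|>\varepsilon$, as follows. If $[p_i-\varepsilon,p_i+\varepsilon]$ contains a point of $\mathcal B_i$, move $a_i$ to such a point. Otherwise move $a_i$ to $p_i$ and eliminate $i$ by (6), using the slope of $\varphi_i$ on that interval.

**end**

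Set $p^*_U=a$. Recover the eliminated coordinates from (7) in reverse order, using the data stored at each elimination.

---

### B. $O(n)$ heavy indices in total

A pass through the loop is a *round*. An index $i\in U$ is *heavy* in a round if $|p_i^*-a_i|>\Lambda/\Theta^5$ at the start of that round. Let $k_t$ be the number of heavy indices in round $t$.

**Lemma 4.** *Algorithm 1 returns $p^*$. Every round has $k_t\ge1$, every touched index is heavy, and*

$$
\sum_tk_t\le10n.\tag{8}
$$

*Proof.* By (4), Step 1 gives $|p_i-p_i^*|\le\varepsilon/2$ for all $i$. So Lemma 3 applies to every elimination. If the loop stops with $\beta(a)=0$, then $p^*_U=a$ by (4).

A touched index has $|p_i^*-a_i|>\varepsilon/2$, so it is heavy. By (4), some index has $|p_i^*-a_i|\ge2\Lambda/\Theta$, so $k_t\ge1$.

After Step 2, every remaining anchor is a breakpoint within $2\varepsilon$ of $p_i^*$. By (4), the next value of $\Lambda$ is at most

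$$
\frac{\Theta}{2n}\cdot2n\varepsilon=\frac\Lambda\Theta .
$$

Now fix $i$ and $b\in\mathcal B_i$, and put $g=|p_i^*-b|$. If $i$ is heavy in a round that starts with $a_i=b$, then $g\le\Lambda<\Theta^5g$. Since $\Lambda$ falls by a factor of at least $\Theta$ per round, this happens in at most five rounds. There are at most $2n$ pairs $(i,b)$, which proves (8) and termination. ∎

**Corollary 1.** *If Step 1 iterates $p\leftarrow p-E(p)$ from $p=a$, then Algorithm 1 solves (1) exactly in $O(n^3\sqrt\kappa\log(n\kappa))$ operations.*

*Proof.* The iteration contracts by the factor $1-\gamma$. So each of the at most $10n$ rounds needs $O(\gamma^{-1}\log\Theta)$ iterations, each of cost $O(n^2)$. ∎

## IV. The $O(n^3)+\tilde O(n^2\sqrt\kappa)$ Exact Algorithm

In round $t$, the vector $p^*-a$ has only $k_t$ entries that are not negligible. The plain iteration does not benefit from this, because its iterates are dense. This section makes the cost of the round proportional to $k_t$.

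### A. One-column iteration

Algorithm 2 keeps two nonnegative vectors. The vector $y$ receives a multiplicative update in all coordinates, which costs $O(n)$. The vector $v$ is a stale copy of $y$, and the residual is evaluated at the point that $v$ represents. Only one entry of $v$ is refreshed per step. Put $L=\lceil\log_2n\rceil+3$.

---

**Algorithm 2: One-column iteration**

**Input:** a point $p^0$ and its residual, a number $\Lambda_0>0$, and a step count $T$.

Set $m=|U|$, $y=\frac{\Lambda_0}{2m}e\in\mathbb R^{2m}$, $v=0$, and $\alpha=1/(70L\Lambda_0)$.

**for** $t=1,\dots,T$

1. Choose $j$ maximizing $(v_j-y_j)^2/(v_j+y_j)$, and set $v_j\leftarrow y_j$.
2. Set $p^t=p^0+\Omega v$, and obtain $E(p^t)$ from $E(p^{t-1})$ with one column of $C$.
3. If $\alpha\|E(p^t)\|_\infty>1/2$, abort. Otherwise set $y\leftarrow y\odot\big(e-\alpha\,\Omega^\top E(p^t)\big)$.

**end**

**return** $\bar p=\frac1T\sum_{t=1}^Tp^t$.

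---

**Theorem 1.** *If $\|p^0-p^*\|_1\le\Lambda_0$, then Algorithm 2 does not abort, and*

$$
\|\bar p-p^*\|^2\le\frac{140\,L^2\Lambda_0^2}{\gamma\,T}.
$$

*Proof.* See Appendix A. ∎

### B. $\tilde O(n\sqrt\kappa)$ column reads

For a nearly $k$-sparse solution, thresholding turns the $\ell_2$ bound of Theorem 1 back into an $\ell_1$ bound, with a loss of $O(\sqrt k)$. The iteration can then be restarted. The unknown $k_t$ is found by doubling, and the certificate $\beta$ decides when to stop.

---

**Algorithm 3: Step 1 of Algorithm 1**

**for** $k=1,2,4,\dots$

1. Set $p=a$ and $T=9000L^2k/\gamma$.
2. For $j=0,\dots,\lceil3\log_2\Theta\rceil-1$: run Algorithm 2 for $T$ steps with $p^0=p$ and $\Lambda_0=2^{-j}\Lambda$, then set $p\leftarrow a+\mathcal H_k(\bar p-a)$. After an abort, go to the next $k$.
3. If $\beta(p)\le\varepsilon/2$, **return** $p$.

**end**

---

**Theorem 2.** *In round $t$, Algorithm 3 returns with a value $k<2k_t$. Over all rounds it reads*

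$$
\mathcal N_{\rm col}=O\big(n\,\gamma^{-1}\log^2n\,\log(n/\gamma)\big)
$$

*columns of the reduced matrices and performs $O(n\,\mathcal N_{\rm col})$ operations.*

*Proof.* See Appendix B. ∎

### C. Total time complexity

**Theorem 3.** *Let $\mu>0$ and $\kappa$ with $\mu I\preceq H\preceq\kappa\mu I$ be given. For every $h$ and every box, Algorithms 1–3 compute the exact minimizer of (1) in at most*

$$
\tfrac43n^3+O\big(n^2\sqrt\kappa\,\log^2n\,\log(n\kappa)\big)
$$

*operations, with an absolute implied constant. This is $O(n^3)$ if $\kappa=O(n^2/\log^6n)$, and $(\frac43+o(1))n^3$ if $\kappa=o(n^2/\log^6n)$.*

*Proof.* Correctness follows from Lemmas 1 and 4. Inverting $H+\nu I$ through its Cholesky factor takes $n^3+O(n^2)$ operations.

The update (6) preserves symmetry, so it takes $m^2+O(m)$ operations when $|U|=m$. Each index is eliminated at most once, which gives $\frac13n^3+O(n^2)$ in total.

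By (8), the anchor moves and the tests in Algorithm 1 take $O(n^2)$ operations. The back-substitution also takes $O(n^2)$. Theorem 2, with $1/\gamma\le2\sqrt\kappa$, bounds the rest. ∎

**Remark 1.** Symmetry of $C$ affects only the constant in the cost of (6). So the absolute value equation $p=C|p|+c$, for any real matrix with a known bound $\|C\|\le1-\gamma$, is solved exactly in $O(n^3+n^2\gamma^{-1}\log^2n\log(n/\gamma))$ operations.

## V. Subcubic Time Complexity

For $\kappa\ll n^2$, the inversion and the eliminations dominate. The eliminations can be delayed and applied in blocks.

**Corollary 2.** *Under the assumptions of Theorem 3, and if $\kappa\le n^2$, problem (1) can be solved exactly and deterministically in*

$$
\tilde O\Big(n^3\big(\sqrt\kappa/n\big)^{\frac{3-\omega}{4-\omega}}\Big)
$$

*operations. For $\omega=2.372$ this is $O(n^{2.62}\kappa^{0.2})$.*

*Proof.* Store $C$ as an explicit matrix plus at most $q$ pending rank-1 terms. Reading a column costs $O(nq)$. Adding the pending terms to the explicit matrix costs $O(n^2q^{\omega-2})$ and happens at most $n/q$ times. Including the first inversion, the total is

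$$
O(n^\omega+n^3q^{\omega-3})+\tilde O(n^2\sqrt\kappa\,q).
$$

Take $q=\lceil(n/\sqrt\kappa)^{1/(4-\omega)}\rceil$. The term $n^\omega$ is dominated because $4-\omega\ge1$. ∎

This does not reach $n^\omega$. The pivots are discovered one scale at a time, and the columns needed next are not known in advance. The next theorem avoids reading exact columns. It works with a hierarchy of randomly compressed equations, each of which $p^*$ still satisfies exactly.

**Theorem 4.** *Under the assumptions of Theorem 3, there is a randomized algorithm for (1) that uses $O\big(n^\omega(\kappa\log n)^{c_0}\big)$ operations and random bits in every run, where $c_0$ is an absolute constant. With probability at least $1-1/n$ it returns the exact minimizer. Otherwise it reports failure.*

*Proof.* See Appendix C. ∎

With infinite bounds, (1) is the linear system $Hz=-h$. An exponent below that of matrix multiplication in Theorem 4 would therefore also speed up the exact solution of well-conditioned linear systems.

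## VI. Applications

### A. Input-constrained MPC with time-varying dynamics

Condensing an input-constrained linear MPC problem gives (1) with $H=Q_u+\Gamma^\top Q_x\Gamma$. Here $\Gamma$ is the block lower triangular map from inputs to states, and the weights satisfy $\mu I\preceq Q_u\preceq q_uI$ and $0\preceq Q_x\preceq q_xI$.

Suppose the dynamics are uniformly exponentially stable, so that the blocks obey $\|\Gamma_{tj}\|\le M\varrho^{t-j}$ with $\varrho<1$. Summing over the block diagonals gives $\|\Gamma\|\le M/(1-\varrho)$. One may then take

$$
\kappa=\frac{q_u+q_xM^2/(1-\varrho)^2}{\mu},
$$

which is known at design time and does not depend on the horizon. Theorem 3 certifies the exact input sequence in $\frac43n^3+O(n^2\log^3n)$ operations. The certificate holds for every state and reference, including the degenerate ones at which the active set changes.

### B. Lasso and SVM

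A Lasso problem whose design matrix $A$ has full column rank is equivalent to a Box-QP with Hessian proportional to $(A^\top A)^{-1}$ [1, Sec. II]. Suppose that known bounds on the singular values of $A$ have ratio $O(n/\log^3n)$. Once the normal equations are formed, Theorem 3 gives the exact solution and its support in $O(n^3)$ operations, for every regularization weight.

The dual SVM problem of [1] is also a Box-QP. Its Hessian has the same spectrum as the kernel matrix, so Theorems 3 and 4 apply when that matrix is positive definite with known spectral bounds.

## VII. Conclusion

A strictly convex Box-QP with known spectral bounds can be solved exactly for the price of four Cholesky factorizations and $\tilde O(n^2\sqrt\kappa)$ further operations. Up to logarithms, the second term is what the fast gradient method spends on a single approximate solution. For $\kappa=n^{o(1)}$, a randomized algorithm finds the exact solution in $n^{\omega+o(1)}$ operations.

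These are operation counts in exact arithmetic. The constants in the second term are large and have not been optimized, and neither a rounding-error analysis nor numerical experiments are given. Whether $\sqrt\kappa$ can be replaced by a power of $\log\kappa$ at nearly cubic cost remains open.

## Appendix

### A. Proof of Theorem 1

For $u\ge0$ and $y>0$, let

$$
D(u,y)=\sum_j\Big(u_j\ln\frac{u_j}{y_j}-u_j+y_j\Big),\qquad 0\ln0=0 .
$$

Three elementary facts are used.

(i) The $j$th summand is at least $(u_j-y_j)^2/\big(2(u_j+y_j)\big)$. This follows from Taylor's formula, since its second derivative in $u_j$ is $1/u_j$.

(ii) For every $\theta>0$, $D(u,y)\ge\|u\|_1\ln\theta-(\theta-1)\|y\|_1$. This restates $D(u,\theta y)\ge0$.

(iii) If $y'=y\odot(e-\alpha g)$ and $\alpha\|g\|_\infty\le1/2$, then

$$
D(u,y')-D(u,y)\le\alpha\langle u-y,g\rangle+\alpha^2\|u\|_1\|g\|_\infty^2 .
$$

This follows from $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$.

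Let $v^*\in\mathbb R^{2m}$ list the positive and negative parts of $p^*-p^0$. Then $p^*=p^0+\Omega v^*$ and $\|v^*\|_1\le\Lambda_0$. Define

$$
V=D(v^*,y)+D(v,y)\ge0 .
$$

Initially $v_j^*/y_j\le2m$, $\|y\|_1=\Lambda_0$ and $v=0$. Hence $V\le\Lambda_0(\ln(2m)+2)\le L\Lambda_0$.

Apply (ii) with $\theta=1/2$ to the first term of $V$ and with $\theta=5/4$ to the second. This gives $V\ge\frac15(\|v\|_1+\|y\|_1)-\Lambda_0$. So whenever $V\le L\Lambda_0$,

$$
\|v\|_1+\|y\|_1+\|v^*\|_1\le(5L+6)\Lambda_0\le S:=7L\Lambda_0 .\tag{9}
$$

Note that $\alpha=1/(10S)$.

Assume that $V\le L\Lambda_0$ at the start of iteration $t$, and let $\Delta=\|v-y\|$ at that moment. By (9), the largest ratio in Step 1 is at least

$$
\frac{\sum_j(v_j-y_j)^2}{\sum_j(v_j+y_j)}\ge\frac{\Delta^2}{S}.
$$

By (i), Step 1 lowers $V$ by at least $\Delta^2/(2S)$. Afterwards (9) still holds, and $\|v-y\|\le\Delta$.

Write $E=E(p^t)$ and $g=\Omega^\top E$, so that $\|g\|=\sqrt2\|E\|$. By (3) and (9), $\|E\|\le2\|\Omega(v-v^*)\|\le2S$. Hence $\alpha\|g\|_\infty\le1/5$, and there is no abort.

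By (iii) and (9), Step 3 changes $V$ by at most

$$
\alpha\langle v^*-v,g\rangle+2\alpha\langle v-y,g\rangle+\alpha^2S\|E\|^2 .
$$

By (3), the first term satisfies

$$
\alpha\langle v^*-v,g\rangle=-\alpha\langle p^t-p^*,E\rangle\le-\frac\alpha2\big(\gamma\|p^t-p^*\|^2+\|E\|^2\big).
$$

The second term is at most

$$
2\sqrt2\,\alpha\Delta\|E\|\le\frac{\Delta^2}{2S}+4\alpha^2S\|E\|^2 .
$$

Now add the decrease from Step 1. The terms in $\Delta^2$ cancel, and the terms in $\|E\|^2$ cancel because $5\alpha S=1/2$. So iteration $t$ lowers $V$ by at least $\frac12\alpha\gamma\|p^t-p^*\|^2$.

By induction, $V\le L\Lambda_0$ throughout, and

$$
\sum_{t=1}^T\|p^t-p^*\|^2\le\frac{2L\Lambda_0}{\alpha\gamma}=\frac{140L^2\Lambda_0^2}{\gamma}.
$$

Convexity of the squared norm completes the proof. ∎

### B. Proof of Theorem 2

Fix round $t$ and consider the trial with $k_t\le k<2k_t$. Let $d^*=p^*-a$, and let $d^\circ$ agree with $d^*$ on the heavy indices and vanish elsewhere. Then $d^\circ$ has at most $k$ nonzero entries, and

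$$
\|d^*-d^\circ\|_1\le\tau:=n\Lambda/\Theta^5 .
$$

Put $\Lambda_j=2^{-j}\Lambda$. The claim is that $\|p-p^*\|_1\le\Lambda_j$ at the start of stage $j$. For $j=0$ this is (4).

If the claim holds for $j$, Theorem 1 gives $\|\bar p-p^*\|\le\Lambda_j/(8\sqrt k)$. The vector $d=\mathcal H_k(\bar p-a)$ is at least as close to $\bar p-a$ as $d^\circ$ is. Therefore

$$
\|d-d^\circ\|\le2\|\bar p-a-d^\circ\|\le\frac{\Lambda_j}{4\sqrt k}+2\tau .
$$

Since $d-d^\circ$ has at most $2k$ nonzero entries,

$$
\|d-d^*\|_1\le\sqrt{2k}\,\|d-d^\circ\|+\tau\le0.36\,\Lambda_j+4\sqrt k\,\tau .
$$

In every stage $\Lambda_j\ge\Lambda/\Theta^3$, and $k\le2n$. So $4\sqrt k\,\tau\le6n^2\Lambda_j/\Theta^2\le\Lambda_j/50$. This proves the claim for $j+1$.

After the last stage, $\|p-p^*\|_1\le\Lambda/\Theta^3$, and (4) gives $\beta(p)\le\varepsilon/2$. So Algorithm 3 returns in this trial at the latest.

In any trial, $p-a$ has at most $k$ nonzero entries between stages, so its residual costs $k$ columns by (5). A trial thus reads $O(kL^2\gamma^{-1}\log\Theta)$ columns, and its operation count is $O(n)$ times that bound. The values of $k$ tried in round $t$ sum to less than $4k_t$. Summing over the rounds with (8) completes the proof. ∎

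### C. Proof of Theorem 4

The algorithm follows the rounds of Algorithm 1 but does not maintain the reduced matrix. The proof of Lemma 4 uses only property (4) of the certificate. Any certificate that satisfies (4) at the points where it is evaluated may therefore replace $\beta$.

**Definition 1.** For the current $U$ and $a$, put $d^*=p^*-a$ and $w^*=\varphi(p^*)-\varphi(a)$. Let $\mathcal T_s$ be the set of pairs $(x,w)\in\mathbb R^U\times\mathbb R^U$ that agree with a scalar multiple of $(d^*,w^*)$ outside some set of at most $s$ indices.

A *model* with $m\le n$ rows consists of $W,P,R\in\mathbb R^{m\times U}$ and $b\in\mathbb R^m$ such that

$$
\hat E(p)=b+P(p-a)-R\big(\varphi(p)-\varphi(a)\big)
$$

vanishes at $p^*$. It is *$(s,\delta)$-valid* if, for all $(x,w)\in\mathcal T_s$ and $f=Px-Rw$,

$$
\big|\|Wx\|^2-\|x\|^2\big|\le\delta\|x\|^2,\tag{10}
$$

$$
2\langle Wx,f\rangle-\|f\|^2\ge(1-\delta)\|x\|^2-(1-\gamma+\delta)\|w\|^2 .\tag{11}
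$$

The original equation, with $W=P=I$, $R=C$ and $b=E(a)$, is an $(\infty,0)$-valid model. Throughout, $\delta\le\gamma/16$. The left side of (11) equals $\|Wx\|^2-\|Wx-f\|^2$, so validity implies

$$
\|Wx-f\|^2\le2\delta\|x\|^2+(1-\gamma+\delta)\|w\|^2 .\tag{12}
$$

Three lemmas precede the proof. The first shows that elimination does not increase $\delta$.

**Lemma 5.** *Suppose that a model with $m$ rows is $(s,\delta)$-valid, and that $q\le s$ indices are touched afterwards. An $(s-q,\delta)$-valid model with $m$ rows for the new state can be computed in $O(nm^{\omega-1})$ operations.*

*Proof.* First update $b$ to the moved anchors. Let $F$ be the set of eliminated indices, $\Sigma$ the diagonal matrix of their slopes, and $U'=U\setminus F$. With subscripts selecting columns, put

$$
A=P_F-R_F\Sigma,\qquad N=W_F^\top A .
$$

Apply (11) to pairs $(x_F,\Sigma x_F)$ supported on $F$. This gives $2x_F^\top Nx_F\ge(\gamma-2\delta)\|x_F\|^2$. So $N$ is invertible, and in particular $|F|\le m$.

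Let $\Pi=I-AN^{-1}W_F^\top$, so that $\Pi A=0$ and $W_F^\top\Pi=0$. The new model is

$$
(W_{U'},\ \Pi P_{U'},\ \Pi R_{U'},\ \Pi b),
$$

and block multiplication computes it within the stated cost. The indices in $F$ contribute $A(p_F^*-a_F)$ to $\hat E(p^*)$. Since $\Pi A=0$, the new model vanishes at $p^*_{U'}$.

Take $(x,w)$ in the new set $\mathcal T_{s-q}$. Any extension of this pair to $F$ lies in the old set $\mathcal T_s$, because $d^*$ and $w^*$ are unchanged on untouched indices. Extension by zero gives (10).

For (11), extend by $x_F=-N^{-1}W_F^\top(P_{U'}x-R_{U'}w)$ and $w_F=\Sigma x_F$. The old model maps this extension to $f=\Pi(P_{U'}x-R_{U'}w)$, which is the value of the new model at $(x,w)$. Since $W_F^\top f=0$, the left sides of (11) for the two models agree. On the right side, the indices in $F$ contribute at least $(\gamma-2\delta)\|x_F\|^2\ge0$. ∎

**Lemma 6.** *Let $s\ge1$ and $0<\zeta<1$. Multiply all four parts of an $(s,\delta)$-valid model on the left by a fresh matrix with $m'$ rows and independent uniform entries $\pm1/\sqrt{m'}$. Suppose that $c_1\zeta^{-2}s\log n\le m'\le n$, where $c_1$ is a large absolute constant. Then the result is $(s,\delta+2\zeta)$-valid with probability at least $1-1/(21n^2)$.*

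*Proof.* The following is standard [19, Thm. 4.6.1]. On a fixed subspace of dimension $d$, such a matrix preserves all squared norms within a factor $1\pm\zeta$ with probability at least $1-\pi$, provided that $m'$ exceeds an absolute constant times $\zeta^{-2}(d+\log(2/\pi))$.

Apply this to the span of $Wd^*$, $Pd^*-Rw^*$ and the columns of $W_S$, $P_S$, $R_S$, for each of the at most $n^s$ sets $S$ of size $\min(s,|U|)$. These spaces have dimension at most $3s+2$, and they are fixed before the matrix is drawn.

By a union bound, with the stated probability, $\|Wx\|^2$ and $\|Wx-f\|^2$ change by at most a factor $1\pm\zeta$ for all $(x,w)\in\mathcal T_s$. By (10), the first changes by at most $2\zeta\|x\|^2$. By (10) and (12), their difference changes by at most $2\zeta(\|x\|^2+\|w\|^2)$. The identity $\hat E(p^*)=0$ is preserved exactly. ∎

**Lemma 7.** *Let a model be $(s',\delta)$-valid.*

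*(a) The certificate $\hat\beta(p)=\frac{3n}\gamma\|\hat E(p)\|_\infty$ satisfies (4) whenever $p-a$ has at most $s'$ nonzero entries.*

*(b) In round $t$, let $k\ge k_t$, $s=k+64k/\gamma^2$ and $s'\ge3s$. Starting from $p=a$, perform $\lceil40\gamma^{-1}\log_2\Theta\rceil$ iterations of*

$$
p\leftarrow a+\mathcal H_s\big(p-a-W^\top\hat E(p)\big).\tag{13}
$$

*Then $\hat\beta(p)\le\varepsilon/2$.*

*Proof.* (a) Put $x=p-p^*$ and $w=\varphi(p)-\varphi(p^*)$. Then $(x,w)\in\mathcal T_{s'}$, $f=\hat E(p)$ and $\|w\|\le\|x\|$. By (12),

$$
\|Wx-f\|\le\sqrt{1-\gamma+3\delta}\,\|x\| .\tag{14}
$$

Together with (10), this gives $\frac\gamma3\|x\|\le\|f\|\le3\|x\|$. Since $m\le n$, property (4) follows.

(b) Let $K$ be the set of heavy indices and let $d^\circ$ be as in Appendix B. Put $\xi=\Lambda/\Theta^5$, so that $\|d^*-d^\circ\|\le\sqrt n\,\xi$.

Consider one iteration. Put $u=p-a-W^\top f$, let $G$ be the set of indices kept by $\mathcal H_s$, and let $S=G\cup K\cup\operatorname{supp}(p-a)$. Then $|S|\le3s$. For a unit vector $y$ supported on $S$,

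$$
\langle y,u-d^*\rangle=\big(\langle y,x\rangle-\langle Wy,Wx\rangle\big)+\langle Wy,Wx-f\rangle .
$$

Both $x$ and $y$ lie in the subspace of vectors that are multiples of $d^*$ outside $S$, and (10) holds on that subspace. So the first term is at most $\delta\|x\|$. Bounding the second term by (10) and (14) gives

$$
\|(u-d^*)_S\|\le\Big(\delta+\sqrt{(1+\delta)(1-\gamma+3\delta)}\Big)\|x\|\le\Big(1-\frac\gamma4\Big)\|x\| .
$$

Next, $\mathcal H_s(u)-d^\circ=(u-d^\circ)_{G\cup K}-u_{K\setminus G}$, with the subvectors padded by zeros. Suppose that $K\setminus G$ is nonempty. Then $G\setminus K$ has at least $s-k$ indices. On each of them $d^\circ$ vanishes, and $|u_i|$ is at least as large as on any index of $K\setminus G$. Hence

$$
\|u_{K\setminus G}\|\le\sqrt{\frac{k}{s-k}}\,\|(u-d^\circ)_S\|=\frac\gamma8\|(u-d^\circ)_S\| ,
$$

and this also holds trivially if $K\setminus G$ is empty. The new error $x^+$ therefore satisfies

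$$
\|x^+\|\le\sqrt n\,\xi+\Big(1+\frac\gamma8\Big)\Big(\Big(1-\frac\gamma4\Big)\|x\|+\sqrt n\,\xi\Big)\le\Big(1-\frac\gamma8\Big)\|x\|+3\sqrt n\,\xi .
$$

The initial error is at most $\Lambda$, so the final error is at most $25\sqrt n\,\xi/\gamma$. By part (a), $\hat\beta(p)\le225n^2\xi/\gamma^2\le\Theta^2\xi\le\varepsilon/2$. ∎

The proof of Theorem 4 now has three parts.

**(1) The hierarchy.** Put $\zeta=\gamma/(32\lceil\log_2n\rceil)$. Let $m_j$ be the smallest perfect square that is at least $c_1\zeta^{-2}2^{j+1}\log n$. Let $J$ be the first $j\ge0$ with $m_j\ge n$, so that $J\le\lceil\log_2n\rceil$.

Each level $j<J$ stores a model with $m_j$ rows and counts the touches made since that model was built. The procedure $\mathrm{Get}(j)$ works as follows.

- If $j=J$, apply all touches so far to the original equation by Lemma 5, and return the result.
- If $j<J$, first check whether level $j$ is unbuilt or its count exceeds $2^j$. In that case, rebuild it by compressing the output of $\mathrm{Get}(j+1)$ with Lemma 6, and reset its count. Then apply the counted touches to a copy of the stored model by Lemma 5, and return the copy.

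Suppose that all compressions succeed. A model stored at level $j$ is valid for $s=2^{j+1}$ when it is built, and at most $2^j$ touches are applied to it. By downward induction, $\mathrm{Get}(j)$ returns a $(2^j,2\zeta(J-j))$-valid model for the current state, and $\mathrm{Get}(J)$ returns an $(\infty,0)$-valid one. In particular, $\delta\le\gamma/16$ at every level.

**(2) The rounds.** Each round obtains $\Lambda=\hat\beta(a)$ from $\mathrm{Get}(0)$. For $k=1,2,4,\dots$, it sets $s=k+64k/\gamma^2$, calls $\mathrm{Get}(\min\{J,\lceil\log_2(3s)\rceil\})$, runs the iterations (13), and tests whether $\hat\beta(p)\le\varepsilon/2$.

By Lemma 7, the test is a valid certificate, and it is passed for some $k<2k_t$. Step 2 of Algorithm 1 only records the touches and the slopes. Lemma 4 applies, so there are at most $10n$ touches.

When the loop stops, an affine piece of $\varphi_i$ containing $p_i^*$ is known for every $i$. On these pieces, (2) is a nonsingular linear system. Solve it in $O(n^\omega)$ operations, and check $E(p)=0$ in the original equation.

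**(3) The cost.** Apart from its recursive call, $\mathrm{Get}(j)$ costs $O(nm_{j+1}^{\omega-1})$ operations. Let $\chi$ denote a factor $(\gamma^{-1}\log n)^{O(1)}$.

Level $j$ is built at most $1+10n/2^j$ times. All builds, including the calls they make, therefore cost

$$
\sum_{j<J}O\Big(\big(1+n2^{-j}\big)\,n\,2^{j(\omega-1)}\chi\Big)=O(n^\omega\chi).
$$

A trial with value $k$ occurs only in rounds with $k_t>k/2$. By (8), there are at most $20n/k$ such rounds. Apart from builds, each such trial costs $O(nk^{\omega-1}\chi)$, including the iterations (13). Summing over the powers of two $k\le2n$ again gives $O(n^\omega\chi)$. The calls to $\mathrm{Get}(0)$ and the construction of (2) fit in the same bound.

As long as no compression has failed, at most $20n+J\le21n$ compressions are performed. So all of them succeed with probability at least $1-1/n$. The algorithm reports failure if it exceeds its operation budget, meets a singular matrix, or fails the final check. By Lemma 1, any point that passes the final check yields the exact minimizer. ∎
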